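\documentclass[11pt]{article}
\usepackage{amssymb, amsmath, amsthm, enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ty}{\tilde{\mathbf{y}}}
\newcommand{\yin}{\mathbf{y}^{\mathrm{in}}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\DD}{\mathrm{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\dist}{dist}

\title{Almost Global Well-Posedness and Exponential Convergence of Formation-Controlled Dimensionality Reduction}
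\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Formation-controlled dimensionality reduction, introduced by Jeong, Jung and Lee, moves $n$ points in $\R^d$ by a vector field that is singular when interacting points collide. Its well-posedness has been studied for a mollified system and for initial data that nearly satisfy all distance constraints. We treat the unmollified system with no smallness assumption. The initial data that collide in finite or infinite time form a set of Hausdorff dimension at most $nd-d+1$, with equality whenever the neighbor graph is not complete. Every other solution is global and converges. For $d\ge2$ and generic distances, there is an open set of initial data of full measure on which the solution converges exponentially to a local minimizer and is locally Lipschitz in its initial value, uniformly in time. A main step shows that the stress of any connected graph is a Morse--Bott function away from collisions for generic distances.

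\smallskip
\noindent\textbf{Keywords.} Dimensionality reduction, Formation control, Gradient flow, Collision avoidance, Morse--Bott function
\end{abstract}

\tableofcontents

\section{Introduction}
Many methods of dimensionality reduction place points in a low dimensional space so that selected distances resemble those of the data. The placement is often computed by descending a nonconvex potential from a random initial guess. To justify such a method, one should know that the descent is defined for all time, that it ends at a minimizer, and that its outcome is stable.

Jeong, Jung and Lee~\cite{JJL} proposed a model of this kind based on formation control. Neighbor points are joined by springs, and remote points repel each other when they are too close. Their well-posedness theorem concerns a mollified model started near a configuration that meets every constraint, and their convergence theorem omits the remote points. Their experiments, however, use the remote points and start from random configurations.

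In this paper we analyze the unmollified model, remote points included, for $n$ points in $\R^d$ and arbitrary initial data. We prove two main results.
\begin{itemize}
\item For all positive distances, the solution is global, stays away from collisions and converges, unless the initial datum lies in a set of Hausdorff dimension at most $nd-d+1$. This bound is attained for every connected neighbor graph that is not complete (Theorem~\ref{thm:wp}).
\item Let $d\ge2$, and let the distances avoid the zeros of one nonzero polynomial. Then, outside a closed set of initial data of dimension at most $nd-1$, the solution converges exponentially to a local minimizer. It is locally Lipschitz in the initial datum, uniformly for $0\le t<\infty$ (Theorem~\ref{thm:main}).
\end{itemize}
Neither result requires the graph to be rigid or the distances to be realizable in $\R^d$.

Section 2 discusses related models and what is known about them. Section 3 recalls the model and fixes notation. The main results are proved in Section 4. Section 5 gives extensions, and examples showing that neither the exceptional initial data nor the exceptional distances can be dispensed with. Section 6 lists remaining questions.

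\section{Related Models}
Given distances $d_{ij}$ between data points $\bx_1,\dots,\bx_n\in\R^D$, metric multidimensional scaling minimizes the \emph{stress}
\[
\sum_{i<j}w_{ij}\big(d_{ij}-\|\by_i-\by_j\|\big)^2,\qquad \by_i\in\R^d .
\]
De Leeuw showed that points with $w_{ij}d_{ij}>0$ are distinct at a local minimizer~\cite{dL84}. His analysis of the majorization method~\cite{dL88} writes the stress as a quadratic minus a convex function, and gives a linear rate under a nondegeneracy assumption on the limit. We use the same decomposition in Lemma~\ref{lem:mono}.

Distance-based formation control commonly uses the gradient flow of the \emph{squared stress}
\[
\sum_{\{i,j\}\in\cE}\big(\|\by_i-\by_j\|^2-d_{ij}^2\big)^2
\]
on a graph with edge set $\cE$. Near an infinitesimally rigid target, this flow converges exponentially~\cite{KBF}; see~\cite{TZS} for a recent treatment. For the complete graph with exact distances, the squared stress has no spurious local minima once the dimension is relaxed~\cite{Cri,YZ}.

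For general graphs, a basic question is whether the critical points are generically nondegenerate. Lageman, Helmke and Anderson~\cite{LHA} proved this for generic distances on the line and the circle, and stated the higher dimensional case as an open problem. Chen~\cite{Chen} proved it for triangulated Laman graphs in the plane, for generic interaction laws with an infinite barrier against collisions. Theorem~\ref{thm:MB} gives nondegeneracy in the Morse--Bott sense for every connected graph and every dimension, with only the distances perturbed. Its proof combines a dimension count with Sard's theorem, as in the work of Drusvyatskiy, Ioffe and Lewis~\cite{DIL} on generic semialgebraic problems. It also uses stress matrices and their kernels, which are standard in rigidity theory~\cite{GHT}.

For $C^2$ potentials, the stable manifold theorem shows that descent methods almost never converge to strict saddles~\cite{Lee}. The remote term below is not $C^2$, and a solution may converge to a point where the Hessian jumps. We therefore prove a non-oscillation property for it (Proposition~\ref{prop:switch}). Non-oscillation results that assume an analytic potential, such as~\cite{NO}, do not apply here.

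\section{The Model}
Each index $i\in\{1,\dots,n\}$, $n\ge2$, has a set $\cN_i$ of neighbor indices and a disjoint set $\cR_i$ of remote indices, neither containing $i$. The model of~\cite{JJL} is
\begin{equation}\label{model}
\begin{split}
\frac{d\by_i}{dt}={}&\sum_{j\in\cN_i}\big(d_{ij}-\|\by_i-\by_j\|\big)\frac{\by_i-\by_j}{\|\by_i-\by_j\|}\\
&+\lambda\sum_{j\in\cR_i}\big(\tilde d_{ij}-\|\by_i-\by_j\|\big)_+\frac{\by_i-\by_j}{\|\by_i-\by_j\|}.
\end{split}
\end{equation}
Here $x_+=\max(x,0)$, applied entrywise to vectors. As in~\cite[Section 4]{JJL}, we assume that the index sets and distances are symmetric, the distances are positive, $\lambda>0$ is constant, and the graph $\cG$ of neighbor pairs is connected. The sets $\cR_i$ may be empty.

Put $N=nd$ and $\by=(\by_1,\dots,\by_n)\in\R^N$. Let $\cE_\cN$ and $\cE_\cR$ be the sets of neighbor pairs and remote pairs, and let $\cE$ be their union. For $e=\{i,j\}\in\cE$ with $i<j$, set
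\[
B_e\by=\by_i-\by_j,\qquad r_e=\|B_e\by\|,\qquad u_e=B_e\by/r_e .
\]
Note that $B_eB_e^T=2\,\mathrm{Id}$. We further set
\begin{align*}
d_e&=d_{ij},& w_e&=1,& f_e(r)&=d_e-r&&\text{for } e\in\cE_\cN,\\
d_e&=\tilde d_{ij},& w_e&=\lambda,& f_e(r)&=\lambda(d_e-r)_+&&\text{for } e\in\cE_\cR,
\end{align*}
and $\bd=(d_e)_{e\in\cE}$. The \emph{collision set} is $\Sigma=\bigcup_{e\in\cE}\ker B_e$. On $U=\R^N\setminus\Sigma$, the system \eqref{model} reads
\[
\dot\by=V(\by):=\sum_{e\in\cE}f_e(r_e)B_e^Tu_e=-\nabla\phi(\by),
\]
where
\[
\phi=\frac12\sum_{e\in\cE_\cN}(d_e-r_e)^2+\frac\lambda2\sum_{e\in\cE_\cR}(d_e-r_e)_+^2 .
\]
The field $V$ is locally Lipschitz on $U$ and bounded on bounded subsets of $U$. Thus each $\yin\in U$ has a unique maximal solution $\by(t)=\Phi_t(\yin)\in U$, $0\le t<\tau$, with $\tau\le\infty$.

In~\cite[Theorem 4.6]{JJL}, $x_+$ is mollified, and $\tau=\infty$ is asserted when initially $|d_e-r_e|<\varepsilon_1$ on $\cE_\cN$ and $r_e>d_e+\varepsilon_1$ on $\cE_\cR$. The admissible $\varepsilon_1$ depends on $\lambda$, the least distance and the sizes of the index sets. Example~\ref{exa:tree} shows that some initial data must be excluded even under this hypothesis. In~\cite[Theorem 4.9]{JJL}, convergence is derived for $\cE_\cR=\emptyset$ from the analytic \L ojasiewicz inequality at an accumulation point, which presupposes that this point lies in $U$.

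\section{Mathematical Properties of the Model}
We first study collisions, then the critical points, and finally the long time behavior. The letters $c,C$ denote positive constants that may change from line to line, and $\dim_H$ denotes Hausdorff dimension. We put
\[
\kappa=N-d+1 .
\]

\begin{lem}\label{lem:mono}
There is $\ell>0$ such that, for all $\by,\ty\in U$,
\begin{equation}\label{mono}
\langle V(\by)-V(\ty),\by-\ty\rangle\ge-\ell\|\by-\ty\|^2+\sum_{e\in\cE}f_e(0)(r_e+\tilde r_e)\big(1-\langle u_e,\tilde u_e\rangle\big).
\end{equation}
Consequently, any two solutions on $[s,t]$ satisfy
\begin{equation}\label{back}
\|\by(s)-\ty(s)\|\le \ee^{\ell(t-s)}\|\by(t)-\ty(t)\| .
\end{equation}
\end{lem}

\begin{proof}
Since $f_e$ is Lipschitz, the map $z\mapsto(f_e(\|z\|)-f_e(0))z/\|z\|$, extended by $0$ at the origin, is Lipschitz on $\R^d$. Hence $V$ differs from $\sum_ef_e(0)B_e^Tu_e$ by a Lipschitz map. Moreover,
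\[
\langle u_e-\tilde u_e,\,r_eu_e-\tilde r_e\tilde u_e\rangle=(r_e+\tilde r_e)\big(1-\langle u_e,\tilde u_e\rangle\big).
\]
This proves \eqref{mono}. The sum in \eqref{mono} is nonnegative, so Gronwall's inequality gives \eqref{back}.
\end{proof}

By \eqref{back}, taking preimages under $\Phi_t$ does not increase Hausdorff dimension. To obtain limits of solutions that may approach $\Sigma$, we recall a theorem of Kurdyka.

\begin{thm}[{\cite[Theorem 2]{Kur}}]\label{thm:kur}
If $f$ is a $C^1$ semialgebraic function on a bounded open subset of $\R^N$, then the trajectories of $-\nabla f$ in this set have uniformly bounded length.
\end{thm}

\begin{lem}\label{lem:limit}
Every maximal solution has finite length, so $\by(\tau):=\lim_{t\to\tau}\by(t)$ exists. If $\by(\tau)\in U$, then $\tau=\infty$ and $\by(\tau)$ is a critical point of $\phi$.
\end{lem}

\begin{proof}
The centroid is conserved and $\phi$ does not increase. Hence $r_e$ is bounded for $e\in\cE_\cN$, and the solution is bounded because $\cG$ is connected, as in~\cite[Proposition 4.4]{JJL}. Apply Theorem~\ref{thm:kur} on the intersection of $U$ with a large open ball. If $\by(\tau)\in U$, then maximality gives $\tau=\infty$. Also $\dot\by(t)\to V(\by(\tau))$, and this limit must be zero.
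\end{proof}

We define the set of colliding initial data by
\[
Z=\Sigma\cup\{\yin\in U:\by(\tau)\in\Sigma\}.
\]
The next lemma controls collisions in infinite time. A short edge expands $d-1$ directions strongly, and we turn this into a dimension bound by iterated coverings, in the spirit of Douady and Oesterl\'e~\cite{DO}. The flow is not uniformly differentiable near $\Sigma$, so we use \eqref{mono} in place of a linearization.

\begin{lem}\label{lem:cover}
For $e\in\cE$, $k\in\mathbb N$ and $0<\eta<1/2$, let $X_{e,k,\eta}$ be the set of initial data with $\tau=\infty$ such that $\|\by(t)\|\le k$ and $r_e(\by(t))\le\eta^2$ for all $t\ge0$. There is $C_0\ge1$, independent of $e,k,\eta$, such that
\[
\dim_HX_{e,k,\eta}\le\frac{\log(C_0\eta^{-\kappa})}{\log(1/(2\eta))}.
\]
\end{lem}

\begin{proof}
Write $X=X_{e,k,\eta}$, and let $Y\subset\R^N$ have diameter at most $\rho$. We claim that $X\cap\Phi_1^{-1}(Y)$ can be covered by at most $C_0\eta^{-\kappa}$ sets of diameter at most $2\eta\rho$.

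Take solutions $\by^1,\dots,\by^m$ starting in this set at mutual distances at least $\eta\rho$. By \eqref{back},
\begin{equation}\label{sep}
\ee^{-\ell}\eta\rho\le\|\by^a(t)-\by^b(t)\|\le\ee^\ell\rho,\qquad a\ne b,\quad 0\le t\le1 .
\end{equation}
Let $r^a,u^a$ be the values of $r_e,u_e$ along $\by^a$. Since $f_e(0)>0$, integrating \eqref{mono} along $\by^a$ and $\by^1$ gives
\begin{equation}\label{diss}
\int_0^1(r^a+r^1)\big(1-\langle u^a,u^1\rangle\big)\,dt\le C\rho^2 .
\end{equation}
The subspace $W(t)=\{v:B_ev\in\R u^1(t)\}$ has dimension $\kappa$ and contains $\by^1(t)$. We have
\[
\dist(\by^a(t),W(t))^2=\tfrac12(r^a)^2\big(1-\langle u^a,u^1\rangle^2\big)\le\eta^2r^a\big(1-\langle u^a,u^1\rangle\big).
\]
By \eqref{diss}, there is $t\in[0,1]$ with $\sum_a\dist(\by^a(t),W(t))^2\le Cm\eta^2\rho^2$. At this time, at least $m/2$ of the points lie within $C\eta\rho$ of $W(t)$.

By \eqref{sep}, the open balls of radius $\ee^{-\ell}\eta\rho/2$ around these points are disjoint. They lie within $C\eta\rho$ of $W(t)$ and within $C\rho$ of $\by^1(t)$. Comparing volumes gives
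\[
m(\eta\rho)^N\le C\rho^\kappa(\eta\rho)^{N-\kappa},
\]
that is, $m\le C_0\eta^{-\kappa}$. A maximal $\eta\rho$-separated set now provides the claimed cover.

Since $X\subset\Phi_1^{-1}(X)$, we may iterate the claim. For every $j$, the set $X$ is covered by at most $(C_0\eta^{-\kappa})^j$ sets of diameter at most $2k(2\eta)^j$. The bound follows.
\end{proof}

\begin{thm}\label{thm:wp}
For all $d\ge1$, $\lambda>0$ and positive distances $\bd$, the following hold.
\begin{enumerate}[(i)]
\item For $\yin\notin Z$, the system \eqref{model} has a unique global solution. It has finite length, satisfies $\inf_{t\ge0}\min_er_e(\by(t))>0$, and converges to a critical point $\by^\infty\in U$.
\item $\dim_HZ\le nd-d+1$. In particular, $Z$ has measure zero if $d\ge2$. Moreover, $\phi\ge\frac12\min_ew_ed_e^2$ on $Z$.
\item If $\cG$ is not complete, then $\dim_HZ=nd-d+1$. If in addition $d=1$, then $Z$ has nonempty interior.
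\end{enumerate}
\end{thm}

\begin{proof}
(i) This follows from Lemma~\ref{lem:limit}, since the trajectory together with its limit is a compact subset of $U$.

(ii) The set $\Sigma$ has dimension $\kappa-1$. Let $Z_k$ be the set of $\yin\in U$ with $\tau\le k$ and $\sup_t\|\by(t)\|\le k$. For two such solutions with $\tau\le\tilde\tau$, the estimate \eqref{back} and the bound on $V$ give
\[
\|\by(0)-\ty(0)\|\le\ee^{\ell k}\|\by(\tau)-\ty(\tau)\|\le\ee^{\ell k}\big(\|\by(\tau)-\ty(\tilde\tau)\|+C_k(\tilde\tau-\tau)\big).
\]
Hence $Z_k$ is a Lipschitz image of a subset of $[0,k]\times\Sigma$, and $\dim_HZ_k\le\kappa$.

For each $\eta$, the points of $Z\cap U$ with $\tau=\infty$ belong to the countable union $\bigcup_{e,k,j}\Phi_j^{-1}(X_{e,k,\eta})$. By \eqref{back}, the bound of Lemma~\ref{lem:cover} applies to this union, and it tends to $\kappa$ as $\eta\to0$.

Finally, the lower bound on $\phi$ holds on $\Sigma$, and $\phi$ does not increase along solutions.

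(iii) Since $\cG$ is connected and not complete, there are distinct $i,j,k$ with $e=\{i,j\}\in\cE_\cN$, $\{j,k\}\in\cE_\cN$ and $\{i,k\}\notin\cE_\cN$. Write
\[
B_eV=2f_e(r_e)u_e+\mathbf w,
\]
where $\mathbf w$ collects the other pairs. Choose $\by^0$ with $\by^0_i=\by^0_j$ and no other coincidence. If $\by^0_k$ tends to infinity while the other points stay fixed, the only unbounded term of $\mathbf w(\by^0)$ is that of $\{j,k\}$. So we may assume $\|\mathbf w(\by^0)\|>2d_e+2$. With $\nu=-\mathbf w(\by^0)/\|\mathbf w(\by^0)\|$, there is a ball $\cB$ around $\by^0$ such that
\[
\cB\cap\Sigma\subset\ker B_e\qquad\text{and}\qquad\langle-B_eV,\nu\rangle\ge1\ \text{ on }\cB\cap U .
\]

Let $K$ be a small closed ball around $\by^0$ in $\ker B_e$. For $z\in K$ and small $\varepsilon>0$, solve $\dot\by=-V(\by)$ from $z+\varepsilon B_e^T\nu$. As long as the solution stays in $\cB$, it satisfies $\langle B_e\by(t),\nu\rangle\ge2\varepsilon+t$. It therefore exists on an interval $[0,t_0]$ independent of $z$ and $\varepsilon$.

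By \eqref{back}, these solutions converge uniformly as $\varepsilon\to0$ to a continuous map $\Psi(t,z)$. We have $\Psi(0,z)=z$, and $\Psi(\cdot,z)$ solves the reversed equation in $U$ for $t>0$. Thus the solution of \eqref{model} starting at $\Psi(t,z)$ has $\tau=t$ and $\by(\tau)=z$. It follows that $\Psi$ embeds the $\kappa$-dimensional cell $[t_0/2,t_0]\times K$ into $Z$. Hausdorff dimension is at least topological dimension~\cite[Chapter VII]{HW}, so $\dim_HZ\ge\kappa$. If $d=1$, then $\kappa=N$ and invariance of domain applies.
\end{proof}

We turn to the critical points. For $\cE_\cN\subseteq\cA\subseteq\cE$, let
\[
\phi_\cA=\frac12\sum_{e\in\cA}w_e(d_e-r_e)^2,
\]
which is analytic on $U$. A smooth function is \emph{Morse--Bott} at a critical point $\by$ if $\by$ lies on a submanifold of critical points whose tangent space at $\by$ is the kernel of the Hessian. By the Morse--Bott lemma~\cite{BH}, the function is then a constant plus a quadratic form in suitable smooth coordinates centered at $\by$.

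We use the following standard facts of semialgebraic geometry~\cite[Chapters 2 and 9]{BCR}. ``Nash'' means analytic and semialgebraic.
\begin{enumerate}
\item[(S1)] A semialgebraic set is a finite disjoint union of Nash submanifolds, and semialgebraic maps do not increase dimension. A semialgebraic subset of $\R^m$ of dimension less than $m$ lies in the zero set of a nonzero polynomial.
\item[(S2)] If a Nash map on a Nash manifold has rank at most $j$ at every point of a semialgebraic subset, then the image of that subset has dimension at most $j$.
\item[(S3)] If all fibers of a semialgebraic surjection $X\to W$ have dimension $j$, then $\dim X=\dim W+j$. If they have dimension at most $j$, then $\dim X\le\dim W+j$.
\end{enumerate}

\begin{thm}\label{thm:MB}
Fix $\cE_\cN$, $\cE_\cR$, $d$ and $\lambda$. There is a nonzero polynomial on $\R^\cE$, with zero set $\cD$, such that the following hold for every positive $\bd\notin\cD$, every $\cA$ as above, and every critical point $\by\in U$ of $\phi_\cA$.
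\begin{enumerate}[(i)]
\item $\phi_\cA$ is Morse--Bott at $\by$.
\item If $\cJ\subseteq\cE\setminus\cA$ and $r_e(\by)=d_e$ for all $e\in\cJ$, then the differential of $r_\cJ=(r_e)_{e\in\cJ}$ at $\by$ maps $\ker\nabla^2\phi_\cA(\by)$ onto $\R^\cJ$.
\end{enumerate}
\end{thm}

\begin{proof}
There are finitely many $\cA$, so we fix one and put $m=|\cA|$. For $\omega\in\R^\cA$, define
\[
Q(\by)=\big(\tfrac12r_e^2\big)_{e\in\cA},\qquad R(\by)=\DD Q(\by),\qquad\Omega(\omega)=\sum_{e\in\cA}\omega_eB_e^TB_e .
\]
The matrix $\Omega(\omega)$ is symmetric, and $\Omega(\omega)\by=R(\by)^T\omega$. With $\omega_e=w_e(1-d_e/r_e)$ and $\Lambda=\operatorname{diag}(w_ed_e/r_e^3)$, differentiation gives
\begin{equation}\label{hess}
\nabla\phi_\cA=\Omega(\omega)\by,\qquad\nabla^2\phi_\cA=\Omega(\omega)+R^T\Lambda R .
\end{equation}
We introduce three objects that do not depend on $\bd$:
\begin{gather*}
\cC=\{(\by,\omega)\in U\times\R^\cA:\Omega(\omega)\by=0\},\qquad\pi(\by,\omega)=(Q(\by),\omega),\\
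\Delta(q,\omega)=\big(\sqrt{2q_e}\,(1-\omega_e/w_e)\big)_{e\in\cA}.
\end{gather*}
A point $\by\in U$ is critical for $\phi_\cA$ exactly when $(\by,\omega)\in\cC$ and $\Delta(\pi(\by,\omega))=\bd_\cA$ for some $\omega$, where $\bd_\cA=(d_e)_{e\in\cA}$. At such a point, the $e$-th entry of $\DD\Delta(\xi,\sigma)$ is $d_e\xi_e/r_e^2-r_e\sigma_e/w_e$. Hence
\begin{equation}\label{kerD}
\ker\DD\Delta=\{(\xi,\Lambda\xi):\xi\in\R^\cA\}.
\end{equation}

First, we show that $\dim\pi(\cC)\le m$. At $(\by,\omega)\in\cC$, let
\[
T=\{(v,\sigma):\Omega(\omega)v+R^T\sigma=0\},\qquad L=\DD\pi(T)=\{(Rv,\sigma):(v,\sigma)\in T\}.
\]
For $(v,\sigma),(\tilde v,\tilde\sigma)\in T$, we have
\[
\langle Rv,\tilde\sigma\rangle-\langle R\tilde v,\sigma\rangle=-\langle v,\Omega(\omega)\tilde v\rangle+\langle\tilde v,\Omega(\omega) v\rangle=0 .
\]
So $L$ is isotropic for the standard symplectic form on $\R^{2m}$, and $\dim L\le m$. Partition $\cC$ into finitely many Nash submanifolds $S$. Their tangent spaces lie in $T$, so $\pi|_S$ has rank at most $m$. Now (S2) gives $\dim\pi(\cC)\le m$.

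Next, we use the linearity in $\by$ of the equation defining $\cC$. Let $K_\omega=\ker\Omega(\omega)$. If $K_\omega\cap U\ne\emptyset$, let $\varrho(\omega)$ be the largest rank of $R(\by)|_{K_\omega}$ over $\by\in K_\omega\cap U$. The sets
\[
W_j=\{\omega:\varrho(\omega)=j\},\qquad\cC'=\{(\by,\omega)\in\cC:\operatorname{rank}R(\by)|_{K_\omega}<\varrho(\omega)\}
\]
are semialgebraic. Over $\omega\in W_j$, the fiber of $\pi(\cC)$ is $Q(K_\omega\cap U)$, which has dimension $j$. By (S3), $\dim W_j+j\le m$ whenever $W_j\ne\emptyset$. By (S2), the fiber of $\pi(\cC')$ over the same $\omega$ is empty or has dimension at most $j-1$. Therefore $\dim\pi(\cC')<m$.

We exclude all $\bd$ with $\bd_\cA\in\Delta(\pi(\cC'))$. We also exclude those for which $(\bd_\cA,\bd_\cJ)$ is a critical value of
\begin{equation}\label{sard}
(\Delta\circ\pi,\ r_\cJ):S\to\R^\cA\times\R^\cJ
\end{equation}
for some $S$ and some $\cJ\subseteq\cE\setminus\cA$, possibly empty. By (S1) and (S2), the excluded vectors lie in the zero set of a nonzero polynomial. Suppose that $\bd$ is not excluded, let $\by$ be critical, and let $S$ contain the corresponding pair $(\by,\omega)$.

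(i) Taking $\cJ=\emptyset$ in \eqref{sard} shows that $\DD\Delta$ maps $L$ onto $\R^\cA$. Since $\dim L\le m$, it is injective on $L$. Let $v\in\ker\nabla^2\phi_\cA(\by)$. By \eqref{hess}, $(v,\Lambda Rv)\in T$, so $(Rv,\Lambda Rv)\in L$. This vector lies in $\ker\DD\Delta$ by \eqref{kerD}. Hence $Rv=0$, and then $\Omega(\omega)v=0$. Together with \eqref{hess}, this proves
\[
\ker\nabla^2\phi_\cA(\by)=K_\omega\cap\ker R(\by).
\]
Since $(\by,\omega)\notin\cC'$, the map $Q|_{K_\omega}$ has constant rank near $\by$. Its level set through $\by$ is thus locally a submanifold with tangent space $K_\omega\cap\ker R(\by)$. On this level set the lengths $r_e$, $e\in\cA$, are constant, and hence so is $\omega$. All its points are critical by \eqref{hess}.

(ii) Let $\theta\in\R^\cJ$. Since \eqref{sard} is a submersion at $(\by,\omega)$, there is $(v,\sigma)\in T$ with $\DD\Delta(Rv,\sigma)=0$ and $\DD r_\cJ\,v=\theta$. By \eqref{kerD}, $\sigma=\Lambda Rv$, so $\nabla^2\phi_\cA(\by)v=0$.
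\end{proof}

The proof of (i) applies equally to the squared stress $\frac14\sum_e(r_e^2-d_e^2)^2$ of Section 2. One takes $\omega_e=r_e^2-d_e^2$, $\Lambda=2\,\mathrm{Id}$ and $\Delta(q,\omega)=2q-\omega$, with the numbers $d_e^2$ as parameters.

To a critical point $\by^*\in U$ of $\phi$ we attach the sets
\[
\cA=\cE_\cN\cup\{e\in\cE_\cR:r_e(\by^*)<d_e\},\qquad\cJ=\{e\in\cE_\cR:r_e(\by^*)=d_e\}.
\]
Near $\by^*$ we have
\begin{equation}\label{local}
\phi=\phi_\cA+\tfrac12\|g_+\|^2,\qquad g=\sqrt\lambda\,(d_e-r_e)_{e\in\cJ},\qquad g(\by^*)=0 .
\end{equation}
We write $H=\nabla^2\phi_\cA(\by^*)$ and $A=\DD g(\by^*)$.

\begin{lem}\label{lem:local}
Let $\bd\notin\cD$, and let $\by^*\in U$ be a critical point of $\phi$.
\begin{enumerate}[(i)]
\item Near $\by^*$, we have $|\phi-\phi(\by^*)|\le C\|\nabla\phi\|^2$.
\item The point $\by^*$ is a local minimizer of $\phi$ if and only if $H\succeq0$. If it is not, then $\nabla^2\phi_{\cA\cup\cI}(\by^*)$ has a negative eigenvalue for every $\cI\subseteq\cJ$.
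\item If $\by^*$ is a local minimizer, then for $\by,\ty$ near $\by^*$,
\[
\langle V(\by)-V(\ty),\by-\ty\rangle\le C\Big(\sqrt{\phi(\by)-\phi(\by^*)}+\|\by-\ty\|\Big)\|\by-\ty\|^2 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) Each $\phi_{\cA\cup\cI}$ with $\cI\subseteq\cJ$ has a critical point at $\by^*$, with value $\phi(\by^*)$. It satisfies the stated inequality by Theorem~\ref{thm:MB}(i) and the Morse--Bott lemma. At each point near $\by^*$, the value and gradient of $\phi$ agree with those of one of these functions.

(ii) If $H\succeq0$, then $\by^*$ is a local minimizer of $\phi_\cA$ by the Morse--Bott lemma, and of $\phi$ by \eqref{local}. Otherwise, choose $v$ with $\langle Hv,v\rangle<0$. By Theorem~\ref{thm:MB}(ii), we may add an element of $\ker H$ to $v$ so that $Av=0$. Then $\langle\nabla^2\phi_{\cA\cup\cI}(\by^*)v,v\rangle=\langle Hv,v\rangle$ for every $\cI$, and
\[
\phi(\by^*+sv)=\phi(\by^*)+\tfrac12s^2\langle Hv,v\rangle+o(s^2).
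\]

(iii) Let $\Gamma$ be the local critical manifold of $\phi_\cA$, and put $\psi=\phi(\by)-\phi(\by^*)$. The Morse--Bott lemma and \eqref{local} give $\dist(\by,\Gamma)+\|g_+(\by)\|\le C\sqrt\psi$. The Hessian of $\phi_\cA$ is positive semidefinite on $\Gamma$. On the segment from $\by$ to $\ty$, its eigenvalues are therefore at least $-C(\sqrt\psi+\|\by-\ty\|)$. This bounds the contribution of $\phi_\cA$.

For the other term, put $v=\by-\ty$, $g=g(\by)$ and $\tilde g=g(\ty)$. Then
\begin{align*}
\langle\DD g(\by)^Tg_+-\DD g(\ty)^T\tilde g_+,v\rangle
&=\langle g_+-\tilde g_+,\DD g(\ty)v\rangle+\langle g_+,(\DD g(\by)-\DD g(\ty))v\rangle\\
&\ge\langle g_+-\tilde g_+,g-\tilde g\rangle-C\|v\|^3-C\sqrt\psi\,\|v\|^2 ,
\end{align*}
and $\langle g_+-\tilde g_+,g-\tilde g\rangle\ge0$.
\end{proof}

A solution tending to $\by^*$ could switch indefinitely among the fields $-\nabla\phi_{\cA\cup\cI}$, and switching among unstable systems can produce a stable one. So Lemma~\ref{lem:local}(ii) does not yet show that saddles are avoided. We control the switching by asymptotic expansions, of the type known for equations with smooth nonlinearity from the work of Foias and Saut~\cite{FS}. The next two lemmas concern the piecewise linear system
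\begin{equation}\label{PL}
\dot v=-Mv-A^T\big(Av+p(t)\big)_++q(t)+h(t)
\end{equation}
for large $t$, where $M$ is any symmetric matrix, $A$ is any matrix, and $h$ is continuous. We write $h=O_*(\ee^{-bt})$ if $h=O(\ee^{-b't})$ as $t\to\infty$ for every $b'<b$. In particular, $O_*(1)$ means subexponential growth.

\begin{lem}\label{lem:poly}
Let $p,q$ be polynomials of degree at most $k$, and let $p_k,q_k$ be their coefficients of $t^k$. Let $h=O(\ee^{-\varepsilon t})$ for some $\varepsilon>0$, and let $v=O_*(1)$ solve \eqref{PL}. Assume that either
\[
\text{(a)}\ \ v=o(t^{k+1}),\qquad\text{or}\qquad\text{(b)}\ \ p_k=0\ \text{ and }\ q_k=0 .
\]
Then $v/t^k$ converges to a vector $\zeta_\infty$ with $M\zeta_\infty+A^T(A\zeta_\infty+p_k)_+=q_k$. If $k=0$, the convergence is exponential.
\end{lem}

\begin{proof}
Put $s=1/t$ and $\zeta=v/t^k$. The functions $\hat p(s)=s^kp(1/s)$ and $\hat q(s)=s^kq(1/s)$ are polynomials. Define the $C^1$ function
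\[
F(\zeta,s)=\tfrac12\langle M\zeta,\zeta\rangle+\tfrac12\|(A\zeta+\hat p(s))_+\|^2-\langle\hat q(s),\zeta\rangle+\tfrac{ks}2\|\zeta\|^2 .
\]
We evaluate $F$, $\partial_sF$ and $G=\nabla_\zeta F$ at $(\zeta(t),1/t)$. Then $\dot\zeta=-G+O(\ee^{-\varepsilon t})$.

Let $I=I(t)$ be the set of positive entries of $A\zeta+\hat p(s)$. At time $t$, the value and first derivatives of $F$ agree with those of
\[
F_I(\zeta,s)=\tfrac12\langle(M_I+ks)\zeta,\zeta\rangle-\langle b_I(s),\zeta\rangle+c_I(s),
\]
which is obtained by keeping only these entries. Here $M_I$ is symmetric, and $b_I,c_I$ are polynomials, constant if $k=0$. With $F^0=F_I(\zeta,0)$ and $G^0=M_I\zeta-b_I(0)$, we have
\begin{equation}\label{compare}
\begin{gathered}
F=F^0+\tfrac{ks}2\|\zeta\|^2+O\big(ks(1+\|\zeta\|)\big),\qquad G=G^0+O\big(ks(1+\|\zeta\|)\big),\\
F-s\partial_sF=F^0+O\big(ks^2(1+\|\zeta\|)\big),\qquad\partial_sF\ge-C .
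\end{gathered}
\end{equation}
Call $I$ \emph{regular} if $b_I(0)$ lies in the range of $M_I$. In that case $F_I(\cdot,0)$ has a single critical value $\alpha_I$, and $|F^0-\alpha_I|\le C\|G^0\|^2$. If $I$ is not regular, then $\|G^0\|\ge c$ and $|F^0|\le C(\|G^0\|^2+\|\zeta\|)$. Both statements follow by diagonalizing $M_I$.

First, we show that $F$ converges. By \eqref{compare}, for a large constant $C_1$ the function $E=F+C_1s$ satisfies $\dot E\le-\|G\|^2$ for large $t$. At large times with $I$ regular, \eqref{compare} gives $-E\le C\|G\|^2+C$, because the term $\frac{ks}2\|\zeta\|^2$ absorbs the errors involving $\zeta$. Sets that are not regular do not occur in case (b). In case (a) we have $\zeta=o(t)$, so at large times with such a set, $\|G\|\ge c/2$ and $-E\le o(t)\|G\|^2$.

Suppose that $E\to-\infty$. In case (b) we obtain $|E|\le C\frac d{dt}|E|$. Then $|E|$ grows exponentially, contrary to $\zeta=O_*(1)$. In case (a) we obtain $|E|\le o(t)\frac d{dt}|E|$. Then $|E|$ grows faster than every power of $t$, contrary to $\zeta=o(t)$. Hence $E$ decreases to a finite limit $E_\infty$.

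It follows that $G$ and $\dot\zeta$ are square integrable near infinity, and so $\zeta=o(\sqrt t)$. The function $G$ is locally Lipschitz in $t$, and $\|\dot G\|\le C\|\dot\zeta\|+Cs^2(1+\|\zeta\|)$ is also square integrable. Thus $G\to0$, and \eqref{compare} gives $G^0\to0$ and $F^0\to E_\infty$. There are finitely many sets $I$. So for large $t$, the set $I(t)$ is regular and $\alpha_{I(t)}=E_\infty$, which gives
\begin{equation}\label{gap}
|F^0-E_\infty|\le C\|G^0\|^2 .
\end{equation}
It remains to prove the convergence of $\zeta$, since the equation for the limit then follows from $G\to0$.

Let $k=0$. By \eqref{gap}, the function $\tilde E=F-E_\infty+\ee^{-\varepsilon t/2}$ satisfies
\[
\frac{d\tilde E}{dt}\le-\|G\|^2-\frac\varepsilon4\ee^{-\varepsilon t/2}\le-c\tilde E
\]
for large $t$, and it decreases to $0$. Hence $\int_t^\infty\|G\|^2\le\tilde E(t)$ decays exponentially. The Cauchy--Schwarz inequality on unit intervals shows that $\zeta$ converges exponentially.

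Let $k\ge1$. For regular $I$, diagonalizing $M_I$ shows that $(M_I+ks)^{-1}b_I(s)=\zeta_I+O(s)$ for some vector $\zeta_I$. Let $\delta(t)$ be the distance from $\zeta(t)$ to the finite set of these vectors. For small $s$, the eigenvalues of $M_I+ks$ have modulus at least $s$. Since $G=(M_I+ks)\zeta-b_I(s)$, we obtain
\begin{equation}\label{delta}
\delta\le t\|G\|+Cs,\qquad s(1+\|\zeta\|)\le C(\|G\|+s).
\end{equation}
By \eqref{compare}, \eqref{gap} and \eqref{delta}, for large $t$,
\begin{align*}
\frac d{dt}\big[t(F-E_\infty)\big]&=-t\|G\|^2+(F-s\partial_sF-E_\infty)+O(t\ee^{-\varepsilon t})\\
&\le-\frac t2\|G\|^2+Cs^2 .
\end{align*}
Also $t(F-E_\infty)\ge-C_1$, because $E\ge E_\infty$. Therefore $\int^\infty t\|G\|^2dt<\infty$. By \eqref{delta}, both $\delta\|\dot\zeta\|$ and $\delta^2/t$ are integrable. The first fact shows that $\delta^2$ has a limit, and the second shows that this limit is $0$. Being continuous, $\zeta$ converges to one of the $\zeta_I$.
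\end{proof}

An \emph{exponential polynomial} is a finite sum of terms $a\,t^j\ee^{\alpha t}$, with a vector $a$, an integer $j\ge0$ and a real $\alpha$. A nonzero scalar exponential polynomial eventually has the sign of its leading term. Hence the positive part of an exponential polynomial equals an exponential polynomial for large $t$. We say that a function has an \emph{expansion of order $b$} if it is an exponential polynomial plus $O_*(\ee^{-bt})$. We need one fact about linear systems.
\begin{enumerate}
\item[(L)] Let $\dot v=-Mv+q+h$, with $M$ symmetric, $q$ an exponential polynomial and $h=O_*(\ee^{-bt})$. Then $v=\bar v+O_*(\ee^{-bt})$, where $\bar v$ is an exponential polynomial solving the same equation with $h=0$.
\end{enumerate}
To see this, diagonalize $M$. For an eigenvalue $\mu$, a response to $h$ of the required size is $-\int_t^\infty\ee^{-\mu(t-s)}h(s)\,ds$ if $\mu<b$, and $\int_{t_0}^t\ee^{-\mu(t-s)}h(s)\,ds$ if $\mu\ge b$. Every solution with $h=0$ is an exponential polynomial.

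\begin{lem}\label{lem:exp}
If $p,q$ are exponential polynomials and $h=O_*(\ee^{-bt})$, then every solution of \eqref{PL} has an expansion of order $b$.
\end{lem}

\begin{proof}
We use induction on the number of rows of $A$. With no rows, the statement is (L). Put $\gamma=Av+p$. If an entry of $\gamma$ is eventually negative, we delete its row. If an entry is eventually positive, we absorb its row into $M$ and $q$. In both cases the induction hypothesis applies. If $\gamma=O_*(\ee^{-bt})$, we apply (L).

In the remaining case, each entry of $\gamma$ has arbitrarily large zeros, and
\[
\beta:=\sup\{b':\gamma=O(\ee^{-b't})\}<b .
\]
We show that this is impossible. By Gronwall's inequality, $\beta>-\infty$. Multiply $v,p,q,h,\gamma$ by $\ee^{\beta t}$, and replace $M$ by $M-\beta$. Then \eqref{PL} still holds, $h$ decays exponentially, and $\gamma=O_*(1)$ does not decay exponentially.

Apply (L) with the forcing term $h-A^T\gamma_+=O_*(1)$. Replacing $v,p,q$ by $v-\bar v$, $p+A\bar v$, $0$ leaves $\gamma$ unchanged and makes $v=O_*(1)$. Now $p=\gamma-Av=O_*(1)$, so $p$ is a polynomial plus an exponentially decaying term. Since $x_+$ is Lipschitz, the effect of this term can be moved into $h$. We have reached \eqref{PL} with polynomials $p,q$, where
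\[
v=O_*(1),\qquad h=O(\ee^{-\varepsilon t}),\qquad\gamma=Av+p+O(\ee^{-\varepsilon t}).
\]

Start with $k\ge1$ larger than the degrees of $p$ and $q$. By case (b) of Lemma~\ref{lem:poly}, $v/t^k\to\zeta_\infty$, so $\gamma/t^k\to A\zeta_\infty+p_k$. This limit is $0$, because each entry of $\gamma$ has arbitrarily large zeros. Hence $M\zeta_\infty=q_k$. The function $v-t^k\zeta_\infty=o(t^k)$ then solves \eqref{PL} with the polynomials
\[
p+t^kA\zeta_\infty\qquad\text{and}\qquad q-t^kM\zeta_\infty-kt^{k-1}\zeta_\infty ,
\]
which have degree at most $k-1$, and $\gamma$ is unchanged. We may therefore repeat the argument with $k-1$, using case (a) from now on. At $k=0$ we find that $\gamma\to0$ exponentially, a contradiction.
\end{proof}

\begin{prop}\label{prop:switch}
Let a solution of \eqref{model} converge exponentially to $\by^*\in U$. Then there is $\cI\subseteq\cJ$ such that
\[
\dot\by(t)+\nabla\phi_{\cA\cup\cI}(\by(t))=O(\ee^{-bt})\qquad\text{for every }b>0 .
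\]
\end{prop}

\begin{proof}
Let $v=\by-\by^*=O(\ee^{-\mu t})$ with $\mu>0$. By \eqref{local},
\[
\dot v=-Hv-A^T\big(Av+\Theta_1(v)\big)_++\Theta_0(v),
\]
where
\begin{align*}
\Theta_1(v)&=g(\by^*+v)-Av,\\
\Theta_0(v)&=Hv-\nabla\phi_\cA(\by^*+v)-\DD\Theta_1(v)^Tg_+(\by^*+v).
\end{align*}
On a small ball of radius $\rho$ around $0$, both maps have Lipschitz constant $O(\rho)$.

The function $v$ has the trivial expansion of order $\mu$. Suppose that $v=\bar v+O_*(\ee^{-bt})$ is an expansion of order $b\ge\mu$. Then $\bar v=O_*(\ee^{-\mu t})$, and so
\[
\Theta_i(v)-\Theta_i(\bar v)=O_*(\ee^{-(b+\mu)t}),\qquad i=0,1 .
\]
The functions $\Theta_i(\bar v)$ have expansions of every order, by Taylor's formula and the remark on positive parts. Thus $v$ solves \eqref{PL} with $M=H$, exponential polynomials $p,q$, and $h=O_*(\ee^{-(b+\mu)t})$. By Lemma~\ref{lem:exp}, it has an expansion of order $b+\mu$.

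Hence $v$ has expansions of every order, and so does each $g_e(\by(t))$. It follows that $g_e(\by(t))$ either is $O(\ee^{-bt})$ for every $b$, or has a nonzero leading term and an eventually constant sign. Take for $\cI$ the set of $e\in\cJ$ for which it is eventually positive.
\end{proof}

We can now describe the typical solution of the full model.

\begin{thm}\label{thm:main}
Let $d\ge2$ and $\bd\notin\cD$. Let $\cO$ be the set of $\yin\notin Z$ whose limit $\by^\infty$ is a local minimizer of $\phi$.
\begin{enumerate}[(i)]
\item For every $\yin\notin Z$, there are $C,\mu>0$ such that $\|\by(t)-\by^\infty\|\le C\ee^{-\mu t}$ for all $t\ge0$.
\item The set $\cO$ is open. Each of its points has a neighborhood on which $C$ and $\mu$ can be chosen uniformly, and on which
\[
\sup_{t\ge0}\|\by(t)-\ty(t)\|\le C\|\by(0)-\ty(0)\| .
\]
In particular, the map $\yin\mapsto\by^\infty$ is locally Lipschitz on $\cO$.
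\item $\dim_H(\R^{nd}\setminus\cO)\le nd-1$. In particular, $\cO$ is dense and has full measure.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Take $\by^*=\by^\infty$ and $\psi(t)=\phi(\by(t))-\phi(\by^*)\ge0$. While the solution is near $\by^*$ and $\psi>0$, Lemma~\ref{lem:local}(i) and $\dot\psi=-\|\dot\by\|^2$ give the usual \L ojasiewicz estimates
\begin{equation}\label{loj}
\dot\psi\le-c\psi,\qquad\|\dot\by\|\le-C\frac d{dt}\sqrt\psi .
\end{equation}
If $\psi$ vanishes, the solution is stationary. Hence $\|\by(t)-\by^\infty\|\le C\sqrt{\psi(t)}$ for large $t$, and this decays exponentially.

(ii) Let $\by^*$ be the limit of a solution starting in $\cO$. Choose a ball $\cB$ around $\by^*$, with closure in $U$, on which $\phi\ge\phi(\by^*)$ and the estimates of Lemma~\ref{lem:local} hold. By \eqref{loj}, all solutions starting in a sufficiently small concentric ball $\cB'$ remain in a compact subset of $\cB$, and they satisfy $\psi(t)\le C\ee^{-ct}$. They converge at a uniform exponential rate to points of $\cB$ with value $\phi(\by^*)$, and such points are local minimizers.

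Fix $T>0$. Since $V$ is Lipschitz on $\cB$, two solutions starting sufficiently close to each other in $\cB'$ stay within distance $1/T$ on $[0,T]$. For them, Lemma~\ref{lem:local}(iii) and Gronwall's inequality give
\[
\|\by(T)-\ty(T)\|\le\exp\Big(C\int_0^\infty\sqrt\psi\,dt+C\Big)\|\by(0)-\ty(0)\| .
\]
The factor is bounded independently of $T$ and of the solutions. By subdividing the segment between the initial points, the bound extends to all pairs in $\cB'$.

Finally, the given solution enters $\cB'$ at some time $T_0$. Near its initial point, the maps $\Phi_t$, $0\le t\le T_0$, are defined and uniformly Lipschitz. This proves (ii).

(iii) Since $\dim_HZ\le N-1$, it suffices to bound the dimension of $Y=\R^N\setminus(Z\cup\cO)$. For each $\cE_\cN\subseteq\cA'\subseteq\cE$, consider the points of $U$ where $\nabla^2\phi_{\cA'}$ has a negative eigenvalue. Cover them by countably many open balls $\cB\subset U$ with the following properties: the Hessian $H_0$ at the center has negative eigenvalues, all of these are at most $-\theta<0$, and $\|\nabla^2\phi_{\cA'}-H_0\|\le\theta/8$ on $\cB$.

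Fix $b>\ell$. For each such pair $(\cA',\cB)$, let $X$ be the set of initial data of global solutions with
\[
\by(t)\in\cB\qquad\text{and}\qquad\|\dot\by(t)+\nabla\phi_{\cA'}(\by(t))\|\le\ee^{-bt}\qquad\text{for all }t\ge0 .
\]
By (i), Proposition~\ref{prop:switch} and Lemma~\ref{lem:local}(ii), each point of $Y$ lies in $\Phi_j^{-1}(X)$ for one of these countably many sets $X$ and some $j\in\mathbb N$. It is therefore enough to prove
\begin{equation}\label{dimX}
\dim_HX\le(N-1)\frac b{b-\ell}
\end{equation}
and to let $b\to\infty$.

We use an invariant cone. The difference $v$ of two solutions starting in $X$ satisfies
\[
\dot v=-H_0v+h,\qquad\|h\|\le\tfrac\theta8\|v\|+2\ee^{-bt}.
\]
Let $P$ be the orthogonal projection onto the sum of the negative eigenspaces of $H_0$. Put $P^\perp=\mathrm{Id}-P$ and $\chi=\|Pv\|-\|P^\perp v\|$. While $\chi\ge0$ we have $\|v\|\le2\|Pv\|$, and so, almost everywhere,
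\[
\dot\chi\ge\theta\|Pv\|-2\|h\|\ge\tfrac\theta2\chi-4\ee^{-bt}.
\]
If $\chi(T)>8\ee^{-bT}/\theta$ for some $T$, then $\chi$ grows without bound, which is impossible in $\cB$. Hence
\[
\|Pv(T)\|\le\|P^\perp v(T)\|+8\ee^{-bT}/\theta\qquad\text{for all }T\ge0 .
\]
The range of $P^\perp$ has dimension at most $N-1$. So $\Phi_T(X)$ can be covered by $C\ee^{(N-1)bT}$ sets of diameter at most $C\ee^{-bT}$. By \eqref{back}, $X$ can be covered by the same number of sets of diameter at most $C\ee^{-(b-\ell)T}$. Letting $T\to\infty$ proves \eqref{dimX}.
\end{proof}

\section{Extensions and Examples}
Several variants of \eqref{model} appear in~\cite{JJL}: a mollified remote term, a time dependent weight $\lambda_t$, and nonsymmetric index sets (the method kDRFC). Almost global existence holds for all of them. In the nonsymmetric case, $\cE$ consists of the pairs that interact in at least one direction, and we use a volume argument of the kind introduced by Aizenman~\cite{Aiz}.

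\begin{prop}\label{prop:variants}
Let $d\ge2$. In \eqref{model}, replace $\lambda$ by a continuous function $\lambda_t\ge0$ on $[0,\infty)$, and replace $x_+$ by any nonnegative Lipschitz function. Then the set of initial data with $\tau<\infty$ has Hausdorff dimension at most $nd-d+1$. If the symmetry assumptions are also dropped, this set still has measure zero.
\end{prop}

\begin{proof}
Fix $T>0$. On $[0,T]$ the field grows at most linearly. So the solutions starting in a ball $K$ remain in a ball $K'$ and have bounded speed. If $\tau\le T$, they tend to a point of $\Sigma$. Each force law $f$ satisfies $f(0)\ge0$ and is Lipschitz, uniformly on $[0,T]$. In the symmetric case, Lemma~\ref{lem:mono} and the estimate for $Z_k$ in Theorem~\ref{thm:wp} therefore apply unchanged.

In general, each interaction term has divergence
\[
f'(r)+(d-1)f(r)/r\ge-d\operatorname{Lip}(f)
\]
almost everywhere. By Liouville's formula, the Jacobian of the injective, locally bi-Lipschitz map $\Phi_t$ is at least $\ee^{-CT}$ almost everywhere, for $t\le T$. Since $d\ge2$, we obtain
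\[
\int_{K\cap U}\int_0^{\min(\tau,T)}\sum_e\frac{dt\,d\yin}{r_e(\by(t))}\le T\ee^{CT}\int_{K'}\sum_e\frac{d\by}{r_e(\by)}<\infty .
\]
If $\tau\le T$, then $r_e(\by(t))\le C(\tau-t)$ for some $e$, and the inner integral diverges. This can happen only on a null set.
\end{proof}

The condition $\bd\notin\cD$ holds almost surely after an arbitrarily small random perturbation of $\bd$ that has a density. For Euclidean distances in high dimension, noise in the data is enough.

\begin{prop}
Suppose that $d_e=\|\bx_i-\bx_j\|$ for all $e=\{i,j\}\in\cE$, and that $|\cN_i|+|\cR_i|\le D$ for all $i$. Then $\bd\notin\cD$ for almost every $(\bx_1,\dots,\bx_n)\in\R^{nD}$. The index sets may depend on the data.
\end{prop}

\begin{proof}
There are finitely many choices of index sets, so we may fix them. For data in general affine position, the vectors $\bx_i-\bx_j$, $j\in\cN_i\cup\cR_i$, are linearly independent for each $i$. Hence the gradients of the functions $\|\bx_i-\bx_j\|$, $\{i,j\}\in\cE$, are linearly independent. The map from the data to $\bd$ is thus a submersion on an open set of full measure, and the preimage of the null set $\cD$ is null.
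\end{proof}

The first example shows that small errors on every edge do not prevent collisions, even when all degrees are bounded.

\begin{exa}\label{exa:tree}
Let $0<\varepsilon<1$, $\cE_\cR=\emptyset$ and $d_e=1$ for all $e$. Let $\cG$ consist of two complete binary trees of depth $m$ whose roots are joined. On a line in $\R^d$, put all vertices of level $k$ of the first tree at $z_k$, and those of the second at $-z_k$. Set
\[
s_0=1-2z_0,\qquad s_k=z_{k-1}-z_k-1\quad(1\le k\le m),\qquad s_{m+1}=0,
\]
and start from $s_0=\dots=s_m=\varepsilon$. Every edge then has initial error $\varepsilon$. Until a collision occurs, \eqref{model} reduces to
\[
\dot s_0=-2s_0+4s_1,\qquad\dot s_k=s_{k-1}-3s_k+2s_{k+1}\quad(1\le k\le m).
\]
This linear system preserves nonnegativity, and the roots collide when $s_0=1$.

Consider it first for $m=\infty$, on bounded sequences. Since $\dot s(0)\ge0$, every $s_k$ is nondecreasing. If $s_0\le1$ for all time, then all $s_k\le1$ by the maximum principle, and the $s_k$ converge to a stationary sequence. Such a sequence satisfies $s_k=2^{-k}s_0$, which contradicts $s_k\ge\varepsilon$. So $s_0(T)>1$ for some $T$. For finite $m$, the generators are uniformly bounded, and the first $m$ Taylor coefficients of $s_0$ are the same as for $m=\infty$. Hence $s_0(T)>1$ for large $m$, and a collision occurs before time $T$.

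For small $\varepsilon$, these data meet the hypothesis of~\cite[Theorem 4.6]{JJL}, so that statement also needs an exceptional set. Its proof uses the monotonicity of the potential of each single point, whereas only the total potential is monotone. Theorem~\ref{thm:wp}(ii) gives a sufficient condition in terms of the total potential.
\end{exa}

The second example shows that Theorem~\ref{thm:main} needs its assumption on the distances. Remote distances computed exactly as shortest path lengths, as in the experiments of~\cite{JJL}, may violate this assumption. Theorem~\ref{thm:wp} still applies to them.

\begin{exa}
Let $d\ge2$ and $n=3$. Take the neighbor pairs $\{1,2\}$ and $\{2,3\}$ with $d_{12}=d_{23}=1$, and the remote pair $\{1,3\}$ with $\tilde d_{13}=2$. The zeros of $\phi$ are collinear configurations. Being $C^1$ and semialgebraic on $U$, the function $\phi$ has finitely many critical values there. By Theorem~\ref{thm:wp}, every solution with $\phi(\yin)$ small enough therefore converges to a zero $\by^\infty$ of $\phi$.

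The $d\times2$ matrix $Y=(\by_1-\by_2,\ \by_3-\by_2)$ solves $\dot Y=YL(t)$, where the entries of $L$ are linear combinations of the numbers $f_e(r_e)/r_e$. Thus $\|L(t)\|\le C\|\by(t)-\by^\infty\|$. If $\|L\|$ were integrable, the limit of $Y$ would have the same rank as $Y(0)$. Hence
\[
\int_0^\infty\|\by(t)-\by^\infty\|\,dt=\infty
\]
on the nonempty open set of noncollinear initial data with small potential. On this set the convergence is not exponential.
\end{exa}

\section{Conclusion}
For $d\ge2$, the formation-controlled model is globally well-posed and convergent from almost every initial guess, and we have found the exact dimension of the exceptional set for every connected neighbor graph that is not complete. For generic distances, almost every solution reaches a local minimizer at an exponential rate, and the resulting embedding is locally Lipschitz in the initial guess. We do not claim that this minimizer is global. The long time behavior for nonsymmetric index sets and the analysis of the forward Euler scheme are left open.

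\end{document}
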